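# Lean Matrix Products in a Linear Number of Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an arbitrary $k\times d$ matrix can be applied to $n$ vectors in $O(dn)$ arithmetic operations, in two ranges. The first is $k\le d^\beta$ and $n\ge k^\kappa$, where $\beta<1$ is any constant and $\kappa$ depends only on $\beta$. The second is $k\le\min(d,n)^\alpha$ for any constant $\alpha<2/7$. In particular, for such $\alpha$, an $N\times N^\alpha$ matrix and an $N^\alpha\times N$ matrix can be multiplied in $O(N^2)$ operations, additions included, over any ring. This is optimal. The best earlier bound for a polynomial inner dimension was $N^2\log^{O(1)}N$. In both ranges a fully dense random projection of a data set costs a constant number of operations per input coordinate. The bounds are for arithmetic circuits in exact arithmetic.

## 1 Introduction

Many algorithms begin by multiplying their data by a matrix with few rows. A Gaussian $k\times d$ matrix with $k=O(\varepsilon^{-2}\log n)$ preserves the distances between $n$ points up to distortion $\varepsilon$ [1], and the same product drives randomized low rank approximation [2]. Applying the matrix directly takes $O(kdn)$ operations, although the data consist of only $dn$ numbers.

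The usual remedy is to give the matrix a special structure [3, 4, 5]. Liberty, Ailon and Singer [6] reached linear time in this way. Their Lean Walsh matrices are Kronecker powers of a rectangular seed. They have $d^\beta$ rows, with $\beta<1$ as close to 1 as desired, and cost $O(d)$ operations per vector. With random signs they preserve the lengths of sufficiently flat vectors, and some flatness is necessary [7, Section 2.3]. The concentration analysis of [6] applies to any column normalized matrix, but its table of running times has a question mark for that case. This leads us to ask whether linear time comes from the Walsh structure or just from the lean shape. An arbitrary matrix has $kd$ entries to be read, so the question concerns a batch of vectors.

For a batch, this is the problem of rectangular matrix multiplication, whose use for random projections was studied in [8]. Linear time was known for $k=O(\log d)$ when the entries come from a fixed finite set [9]. Brockett and Dobkin [10] showed that an $N\times2$ by $2\times N$ product takes $N^2+o(N^2)$ multiplications. Coppersmith [11] obtained $O(N^2\log^2N)$ multiplications for inner dimension $N^{0.172}$, and Williams [12] verified that the total number of operations is $N^2\log^{O(1)}N$. Later work enlarged the inner dimension, at cost $N^{2+o(1)}$ [13, 14, 15]. The recent preprint [16] returns to Coppersmith's construction to optimize its bilinear complexity, a measure that does not charge for additions.

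Here we show that the shape is enough. Let $T(a,b,c)$ be the number of operations, of all kinds, needed to multiply an $a\times b$ matrix by a $b\times c$ matrix. The model is defined in Section 2, and its algorithms are valid over every ring.

**Theorem 1.1.** *For every $0<\beta<1$ there is a constant $\kappa$ such that $T(k,d,n)$ and $T(d,k,n)$ are $O(dn)$ whenever $k\le d^\beta$ and $n\ge k^\kappa$.*

**Theorem 1.2.** *For every $0<\alpha<2/7$, both $T(k,d,n)$ and $T(d,k,n)$ are $O(dn)$ whenever $k\le\min(d,n)^\alpha$. In particular, $T(N,\lfloor N^\alpha\rfloor,N)=O(N^2)$.*

The hidden constants depend only on $\beta$ and $\alpha$, respectively. Both bounds are optimal, since each problem has $dn$ inputs or $dn$ outputs.

| | The $k\times d$ matrix | Range | Operations for $n$ vectors |
|---|---|---|---|
| Liberty, Ailon, Singer [6] | Lean Walsh | $k=d^\beta$ | $O(dn)$ |
| Liberty, Zucker [9] | fixed, finite alphabet | $k=O(\log d)$ | $O(dn)$ |
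| Coppersmith, Williams [11, 12] | any | $n=d$, $k\le d^{0.172}$ | $d^2\log^{O(1)}d$ |
| Vassilevska Williams et al. [14] | any | $n=d$, $k\le d^{0.321}$ | $d^{2+o(1)}$ |
| OpenAI [15] | any, characteristic 0 | $n=d$, $k\le d^{0.465}$ | $d^{2+o(1)}$ |
| Theorem 1.1 | any | $k\le d^\beta$, $n\ge k^\kappa$ | $O(dn)$ |
| Theorem 1.2 | any | $k\le\min(d,n)^{0.285}$ | $O(dn)$ |

*Table 1: The cost of applying a lean matrix to a batch of vectors.*

A Lean Walsh transform is fast because the sizes of its intermediate vectors form a geometric series. In Section 3 we obtain the same behavior for the low weight columns of a square Kronecker power. A random order of the factors gives a geometric series for most of these columns, and an erasure code across the batch supplies the rest. In Section 4 we reduce an arbitrary lean product to one entrywise product and two such transforms, which proves Theorem 1.1. Section 5 uses it to prove Theorem 1.2, and Section 6 returns to random projections.

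Several ingredients are borrowed. The erasure code is Spielman's [17], and coding across a batch of linear computations goes back to Huang and Abraham [18]. The identity in Section 4 descends from those of Schönhage [19] and of Coppersmith and Winograd [20]. Section 5 uses the identity and the hashing argument of [20], which Coppersmith [13] applied to rectangular products. Cutting a Kronecker power at a weight threshold is an idea of Alman and Williams [21]. Separating the private products of an output from those it shares is an idea of Alman and Vassilevska Williams [22].

## 2 Operation counts and erasures

A *linear circuit* is a sequence of gates. Each gate adds or subtracts two earlier values, or multiplies one by a fixed integer.

**Definition 2.1.** *An algorithm for a matrix product applies a linear circuit to each of the two factors, multiplies the resulting values in pairs, and applies a third linear circuit to the products. Its cost is the number of gates plus the number of products. $T(a,b,c)$ is the least cost for factors of sizes $a\times b$ and $b\times c$.*

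The algorithm depends only on the dimensions, and we do not charge for constructing it. Padding with zeros shows that $T$ is monotone. We use the transposition principle [23]: if an $a\times b$ matrix has a linear circuit of size $s$, then its transpose has one of size $O(s+a+b)$.

**Fact 2.1.** *For $k\le d$ we have $T(k,d,n)=O(T(d,k,n)+dn)$.*

*Proof.* Suppose $GY=L_3(L_1G\circ L_2Y)$ for $G$ of size $d\times k$ and $Y$ of size $k\times n$. Here the $L_i$ are linear maps and $\circ$ is the entrywise product. Take the inner product of both sides with a $d\times n$ matrix $X$ and compare the coefficients of $Y$. This gives $G^TX=L_2^T(L_1G\circ L_3^TX)$. Now apply the transposition principle. ∎

It therefore suffices to bound $T(d,k,n)$. We will need the transpose of Spielman's code [17], and we include a proof to show that it works over the integers.

**Lemma 2.1.** *There is a constant $\tau>0$ with the following property. For every power of two $K$ there is an integer $K\times4K$ matrix $H$ with a linear circuit of size $O(K)$. For every $E\subseteq[4K]$ with $|E|\le\tau K$, this matrix has an integer right inverse whose rows in $E$ are zero.*

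*Proof.* For a small enough $\tau\le1/2$ and every even $m$, there is a bipartite graph with $m$ left vertices, $m/2$ right vertices and left degrees at most 8, in which every left set $U$ of size at most $\tau m$ has at least $5|U|$ neighbors. This is the standard expansion of random graphs [24]. At least $2|U|$ of these neighbors are adjacent to exactly one vertex of $U$. Call them *unique* neighbors, and let $\Gamma_m$ be the $m/2\times m$ adjacency matrix.

Define an encoding $C_K:\mathbb Z^K\to\mathbb Z^{4K}$. For $K<1/\tau$, pad with zeros. Otherwise let
$$C_Kx=(x,\ z,\ \Gamma_{2K}z),\qquad z=C_{K/2}\Gamma_Kx .$$
This takes $O(K)$ gates. We show by induction that $x$ is an integer linear function of the coordinates outside $E$. In the base case $E$ is empty.

Let $U$ be the set of unknown coordinates of $z$, so $|U|\le\tau K$. While $|U|>\tau K/2$, the set $U$ has more than $\tau K$ unique neighbors. One of them is not erased, and it reveals a coordinate in $U$ by subtraction. Once $|U|\le\tau K/2$, induction recovers $\Gamma_Kx$. Unique neighbors then reveal the erased coordinates of $x$ one at a time.

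Thus $C_K$ has an integer left inverse whose columns in $E$ are zero. Take $H=C_K^T$. ∎

## 3 Lean parts of Kronecker powers

Let $\Sigma$ be a fixed alphabet whose symbols are divided into *light* and *heavy* ones. The weight of a string is its number of heavy symbols. Let $\Omega_v$ be the set of strings in $\Sigma^\ell$ of weight at most $v$.

**Definition 3.1.** *An integer $\Sigma\times\Sigma$ matrix $B$ is a triangular seed if its diagonal entries are 1, and an off-diagonal entry $B(a,b)$ is nonzero only when $a$ is heavy and $b$ is light. We write $B[v,u]$ for the submatrix of $B^{\otimes\ell}$ with rows $\Omega_v$ and columns $\Omega_u$.*

**Fact 3.1.** *$B[v,v]$ is computed by applying $B$ to one coordinate at a time, in any order, discarding strings outside $\Omega_v$. A step costs $O(1)$ operations for each string at which its input may be nonzero. In particular, $B[v,v]$ and its inverse can be applied in $O(\ell|\Omega_v|)$ operations.*

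*Proof.* No step lowers the weight, so a discarded string cannot affect $\Omega_v$. The inverse is obtained in the same way from the triangular seed $B^{-1}=2I-B$. ∎

**Definition 3.2.** *For $u\le v$, define a map on vectors $f$ indexed by $\Omega_v$ by*
$$\Pi f=f-B[v,u]\,B[u,u]^{-1}f|_{\Omega_u}.$$
*We call $\Pi$ a $\sigma$-lean projection if $|\Omega_{u+2\sigma\ell}|\le e^{-\sigma\ell}|\Omega_v|$.*

The map $\Pi$ annihilates the columns of $B[v,u]$, and it fixes every vector that vanishes on $\Omega_u$. On a batch we can apply it without the factor $\ell$ of Fact 3.1.

**Lemma 3.1.** *Fix $B$ and $\sigma>0$. There is a constant $C$ such that a $\sigma$-lean projection can be applied to any $n\ge C\ell$ vectors by a linear circuit of size $O(n|\Omega_v|)$.*

*Proof.* The inverse costs $O(\ell|\Omega_u|)=O(|\Omega_v|)$ per vector. It remains to apply $B[v,u]$ to a group of $K=\Theta(\ell)$ vectors in $O(K|\Omega_v|)$ operations.

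Put $\mu=u/\ell$, and fix a constant $j_0$ with $\sum_{j\ge j_0}e^{-2\sigma^2j}\le\tau/8$. Given an order of the $\ell$ coordinates, call $s\in\Omega_u$ *good* if, for every $j\ge j_0$, its first $j$ symbols have weight at most $(\mu+\sigma)j$. By Hoeffding's inequality for sampling without replacement [25], a fixed $s\in\Omega_u$ is bad for a random order with probability at most $\tau/8$.

First consider a vector supported on the good strings of some order. Process the coordinates from last to first. When $j\ge j_0$ coordinates remain, the current vector is supported on strings whose first $j$ symbols have weight at most $(\mu+\sigma)j$. Among the strings of any given weight above $(\mu+2\sigma)\ell$, these form a fraction at most $e^{-2\sigma^2j}$, by the same inequality. The strings of smaller weight number at most $e^{-\sigma\ell}|\Omega_v|$. By Fact 3.1, the cost is a constant times
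$$|\Omega_v|\Big(j_0+\sum_{j\ge j_0}e^{-2\sigma^2j}+\ell e^{-\sigma\ell}\Big)=O(|\Omega_v|). \tag{1}$$

Now choose $4K$ independent random orders. The probability that a fixed $s$ is bad for more than $\tau K$ of them is at most $e^{-\tau^2K/8}$. Take $K=\Theta(\ell)$ to be a power of two for which this is less than $|\Sigma|^{-\ell}$. We can then fix the orders so that every $s\in\Omega_u$ is bad for at most $\tau K$ of them.

Let $f_1,\dots,f_K$ be the inputs. For each $s\in\Omega_u$, use a right inverse from Lemma 2.1 to compute values $g_1(s),\dots,g_{4K}(s)$ such that
$$f_i(s)=\sum_jH(i,j)g_j(s),\qquad g_j(s)=0\ \text{ if $s$ is bad for order $j$}.$$
This costs $O(K^2|\Omega_u|)=O(K|\Omega_v|)$. By (1), each $B[v,u]g_j$ costs $O(|\Omega_v|)$. Finally,
$$B[v,u]f_i=\sum_jH(i,j)\,B[v,u]g_j ,$$
so we finish by applying $H$ once at each string of $\Omega_v$. ∎

## 4 A linear bound for any lean matrix

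Fix a constant $\gamma\le1/4$ whose reciprocal is an integer, and a large integer constant $q$. Put
$$g=\lceil(18q)^{1/(1-\gamma)}\rceil,\qquad h=4g/\gamma,\qquad \lambda=q^{1-2\gamma}/2 .$$
The growing parameter is $w$, a multiple of $1/\gamma$, and we write $D=\gamma w$. The products of the algorithm will be indexed by a set $R\times S$, with one lean projection for each factor.

**The set $R$.** Use the alphabet $\{0,\dots,q\}$, with $0$ as the only heavy symbol, and the seed
$$B_1e_0=e_0,\qquad B_1e_a=e_a-e_0\quad(a\ne0).$$
Take $\ell=3qw$, $v=w$ and $u=w-D$. Let $R=\Omega_w$, and let $\Pi_1$ be the projection.

For $j\le w$, the ratio of the numbers of strings of weights $j-1$ and $j$ is $jq/(\ell-j+1)\le1/2$. Hence $|\Omega_{j-1}|\le|\Omega_j|/2$. It follows that $\Pi_1$ is $\sigma$-lean for the constant $\sigma=D/(12\ell)$. It also follows that the set $R^*$ of strings with exactly $w$ zeros has size at least $|R|/2$.

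**The set $S$.** Use the alphabet $\{0,\dots,h-1\}$, with $0$ as the only light symbol, and the seed
$$B_2e_0=(1,\dots,1)^T,\qquad B_2e_a=e_a\quad(a\ne0).$$
Take $\ell=v=gw$ and $u=gw-D$. Let $S$ be the set of all $h^{gw}$ strings, and let $\Pi_2$ be the projection.

A random string has $D/4$ zeros on average. By the Chernoff bound it has at least $D/2$ zeros with probability at most $e^{-D/12}$. So $\Pi_2$ is also $\sigma$-lean for $\sigma=D/(12\ell)$. When a function ignores a coordinate, its expansion in the columns of $B_2^{\otimes\ell}$ uses only strings with a zero in that coordinate. We obtain the following.

**Fact 4.1.** *$\Pi_2$ annihilates every function on $S$ that ignores at least $D$ coordinates. It fixes every function that vanishes on all strings with at least $D$ zeros.*

**Two codes.** Over an alphabet of size $y$, the greedy construction gives at least $y^{w-\Delta}/2^w$ words of length $w$ at pairwise distance at least $\Delta$. We use this twice.

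First, choose words $c_1,\dots,c_t\in\{1,\dots,q\}^w$ at distance at least $2D$, with $t\ge\lambda^w$.

Second, let $Q$ range over the zero sets of strings in $R^*$. Their number is $\binom{3qw}{w}\le(9q)^w\le(g^{1-\gamma}/2)^w$. We can therefore assign them words in $[g]^w$ at distance at least $D$. Identify the coordinates of $S$ with $[w]\times[g]$, and let $F_Q$ be the graph of the word assigned to $Q$. Then
$$|F_Q|=w,\qquad |F_{Q'}\setminus F_Q|\ge D\quad\text{for }Q\ne Q'. \tag{2}$$
For $x\in S$, let $i_Q(x)$ be its substring on $F_Q$, and let $j_Q(x)$ be the remaining substring.

### 4.1 The product identity

We first represent each unit vector $e_\rho$, $\rho\in R^*$, in $t$ ways with disjoint supports, modulo the kernel of $\Pi_1$. Let $Q$ be the zero set of $\rho$, and index the letters of each $c_l$ by $Q$, in increasing order. Define
$$\phi_{Q,l}=\sum_{U\subseteq Q,\ |U|<D}\ \bigotimes_{j\in U}(e_0-e_{c_l(j)})\otimes\bigotimes_{j\in Q\setminus U}e_{c_l(j)} .$$
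Let $\psi_{\rho,l}$ be the restriction to $R$ of $\phi_{Q,l}\otimes\bigotimes_{j\notin Q}(e_{\rho_j}-e_0)$.

**Fact 4.2.** *We have $\Pi_1\psi_{\rho,l}=e_\rho$. Moreover, if $\psi_{\rho,l}(r)\ne0$, then $r|_Q$ is at distance less than $D$ from $c_l$.*

*Proof.* The second claim is visible in the definition. For the first, the sum over all $U\subseteq Q$ would replace $\phi_{Q,l}$ by $e_0^{\otimes Q}$. The resulting vector restricts to $e_\rho$ on $R$, because a further zero would raise the weight above $w$.

Consider an omitted term, with $|U|\ge D$. Its factors outside $Q\setminus U$ have the form $\pm B_1e_a$ with $a\ne0$. Its other factors have the form $e_a=B_1(e_a+e_0)$. It is therefore a combination of columns indexed by strings with at most $w-D$ zeros, and $\Pi_1$ annihilates it. Finally, $\Pi_1$ fixes $e_\rho$. ∎

Let $\mathcal I$ and $\mathcal J$ be the sets of strings over $\{0,\dots,h-1\}$, of lengths $w$ and $(g-1)w$ respectively, with fewer than $D/2$ zeros. By Markov's inequality, each contains at least half of the strings of its length. With $d_0=|\mathcal I|$ and $n_0=|R^*||\mathcal J|$, this gives
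$$|R||S|\le8d_0n_0. \tag{3}$$

Let $G$ be a $d_0\times t$ matrix with rows indexed by $\mathcal I$. Let $Y$ be a $t\times n_0$ matrix with columns indexed by $R^*\times\mathcal J$. An entry with an index outside these sets is read as zero. For each $Q$, define two arrays on $R\times S$:
$$a_Q(r,x)=\begin{cases}G[i_Q(x),l]&\text{if $r|_Q$ is at distance less than $D$ from }c_l,\\0&\text{if there is no such }l,\end{cases}$$
$$b_Q(r,x)=\sum_{\rho\text{ with zero set }Q}\ \sum_{l=1}^t\psi_{\rho,l}(r)\,Y[l,(\rho,j_Q(x))].$$
The index $l$ in the first definition is unique, since the words are at distance at least $2D$. Put $a=\sum_Qa_Q$ and $b=\sum_Qb_Q$. The array $a$ depends only on $G$, and $b$ only on $Y$.

**Lemma 4.1.** *Let $\Pi_1$ act on $r$ and $\Pi_2$ on $x$. For every $\rho\in R^*$ with zero set $Q$,*
$$\big(\Pi_1\Pi_2(a\circ b)\big)(\rho,x)=(GY)[i_Q(x),(\rho,j_Q(x))]. \tag{4}$$
*In particular, every entry of $GY$ appears in this array.*

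*Proof.* If $Q\ne Q'$, then $a_Q\circ b_{Q'}$ ignores the coordinates of $x$ in $F_{Q'}\setminus F_Q$. By (2) and Fact 4.1, $\Pi_2$ annihilates it. For the remaining terms, the support condition in Fact 4.2 gives
$$(a_Q\circ b_Q)(r,x)=\sum_{\rho\text{ with zero set }Q}\ \sum_l\psi_{\rho,l}(r)\,G[i_Q(x),l]\,Y[l,(\rho,j_Q(x))].$$
If $x$ has at least $D$ zeros, then $i_Q(x)\notin\mathcal I$ or $j_Q(x)\notin\mathcal J$, and this expression vanishes. So $\Pi_2$ fixes it. Applying $\Pi_1$ replaces each $\psi_{\rho,l}$ by $e_\rho$, which gives (4). ∎

### 4.2 Counting the operations

**Fact 4.3.** *Each of $a$ and $b$ can be computed in $O(w|R||S|)$ operations.*

*Proof.* Fix $Q$ and a value of $j_Q(x)$, and regard $b_Q$ as a vector indexed by $r$. It is obtained by applying $B_1$, in the coordinates outside $Q$, to
$$\sum_{\rho,l}Y[l,(\rho,j_Q(x))]\ \phi_{Q,l}\otimes\bigotimes_{j\notin Q}e_{\rho_j}.$$
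The summands have disjoint supports in $R$, so forming this vector costs at most $|R|$ operations. Transforming it costs $O(w|R|)$, by Fact 3.1. There are at most $h^w$ sets $Q$ and $h^{(g-1)w}$ values of $j_Q(x)$. Hence all the $b_Q$ are tabulated in $O(w|R||S|)$ operations. The tables of the $a_Q$ consist of entries of $G$ and zeros.

It remains to sum over $Q$, for each fixed $r$. We have at most $h^w$ functions, each depending on at most $(g-1)w$ coordinates of $x$. Apply $B_2^{-1}$ along those coordinates to expand each function in the columns of $B_2^{\otimes gw}$. Add the coefficients and apply $B_2^{\otimes gw}$ once. This costs $O(w|S|)$ for each $r$. ∎

The extra factor $w$ disappears when each array is used $w$ times.

**Lemma 4.2.** *For large $w$, if $d\ge wd_0$ and $n\ge wn_0$, then $T(d,t,n)=O(dn)$.*

*Proof.* Cut the left factor into $m_1=\lceil d/d_0\rceil$ blocks of rows, and the right factor into $m_2=\lceil n/n_0\rceil$ blocks of columns. Compute $a$ for each row block and $b$ for each column block. Since $m_1,m_2\ge w$, this costs $O(m_1m_2|R||S|)$.

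For each pair of blocks, evaluate (4). The map $\Pi_2$ is applied to $|R|$ vectors and $\Pi_1$ to $|S|$ vectors. Both numbers are exponential in $w$, so Lemma 3.1 applies, and a pair costs $O(|R||S|)$. By (3), the total is $O(m_1m_2d_0n_0)=O(dn)$. ∎

### 4.3 Controlling β

*Proof of Theorem 1.1.* As $q$ grows, $\log\lambda/\log h$ tends to $(1-2\gamma)(1-\gamma)$. Choose $\gamma$ so that this limit exceeds $\beta$, and then choose $q$ so that $\lambda>h^\beta$.

Given $k$, let $w$ be the least positive multiple of $1/\gamma$ with $\lambda^w\ge k$. Then $t\ge k$, and for large $k$
$$wd_0\le wh^w=O(k^{\log h/\log\lambda}\log k)\le k^{1/\beta}\le d .$$
Also $wn_0\le w(q+1)^{3qw}h^{gw}\le k^\kappa$ for a constant $\kappa$. Lemma 4.2 gives $T(d,k,n)=O(dn)$. For bounded $k$, direct multiplication gives the same bound. Fact 2.1 completes the proof. ∎

## 5 Smaller batches

Theorem 1.1 already gives $T(N,\lfloor N^\alpha\rfloor,N)=O(N^2)$ for some small $\alpha>0$. To reach $2/7$ we use it twice: as the base of a recursion, and as a fast way to distribute a small number of values among many outputs. In this section $m$ is a large multiple of 18, and
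$$a=7^{7m/18},\qquad b=7^{m/9}=a^{2/7}.$$

### 5.1 Private and shared products

For $x,y$ indexed by $\{0,\dots,7\}$, consider the nine bilinear forms
$$z_0=x_0y_0,\qquad z_i=x_0y_i+x_iy_0\quad(1\le i\le7),\qquad z_*=\sum_{i=1}^7x_iy_i .$$
Give the symbols $0$, $i$, $*$ the *levels* $0$, $1$, $2$. The *pattern* of a string is its sequence of levels. In the Kronecker power $z^{\otimes m}$, inputs with patterns $u,v\in\{0,1\}^m$ contribute only to outputs with pattern $u+v$.

Call $(u,v,u+v)$ *admissible* if $u$ and $v$ each have $m/2$ ones, with exactly $m/9$ in common. The part of $z^{\otimes m}$ on an admissible triple is an $a\times b$ by $b\times a$ matrix product. Its row, inner and column indices are the symbols at the positions where $(u,v)$ equals $(1,0)$, $(1,1)$ and $(0,1)$, respectively. The next fact is the hashing argument of [20].

**Fact 5.1.** *After some inputs are set to zero, $z^{\otimes m}$ contains $P$ independent such products among its outputs of total level $m$, where $9^m2^{-o(m)}\le Pa^2\le9^m$.*

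*Proof.* The number of output patterns in admissible triples is
$$W=\frac{m!}{((m/9)!)^2(7m/9)!}=(9/7^{7/9})^m2^{-o(m)} .$$
Each lies in $\Delta=\binom{7m/9}{7m/18}$ triples. Since $9^9<2^97^7$, we have $W\le\binom m{m/2}$ for large $m$. By symmetry, each left or right pattern lies in at most $\Delta$ triples.

Take a prime $p\in[6\Delta,12\Delta]$. Take also a set $\Lambda\subseteq\mathbb Z_p$ of size $p^{1-o(1)}$ with no nontrivial three term progression [26]. For uniformly random $r\in\mathbb Z_p^m$ and $s,s'\in\mathbb Z_p$, give left, right and output patterns the hash values
$$s+\langle r,u\rangle,\qquad s'+\langle r,v\rangle,\qquad (s+s'+\langle r,u+v\rangle)/2 .$$
An admissible triple *survives* if all three values lie in $\Lambda$, in which case they are equal. This event has probability $|\Lambda|/p^2$ and is independent of $r$.

Suppose a triple survives. Another triple sharing one of its three patterns can survive only if $r$ is orthogonal to a fixed nonzero vector, which has probability $1/p$. There are at most $3\Delta$ such triples, so with probability at least $1/2$ none survives. For some choice of the hash, the number $P$ of these isolated survivors is at least $W\Delta|\Lambda|/(2p^2)=W2^{-o(m)}$.

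Keep only the inputs and outputs with their patterns. Any triple $(u,v,u+v)$ formed from kept patterns is admissible and survives, so it is one of the $P$ isolated triples. The products are therefore independent. Finally, $Wa^2=9^m2^{-o(m)}$, and there are only $9^m$ outputs. ∎

Below, an *elementary product* is an integer linear form in the left inputs times an integer linear form in the right inputs.

**Lemma 5.1.** *For every $\delta>0$ there is $\beta<1$ such that the following holds for large $m$. There is a list of at most $(Pa^2)^\beta$ shared elementary products. Each output of the $P$ matrix products is an integer combination of the shared products, plus a sum of at most $2^{\delta m}$ private elementary products.*

*Proof.* With a formal variable $\eta$, put
$$p_0=x_0y_0,\qquad p_i=(x_0+\eta x_i)(y_0+\eta y_i),\qquad p_*=\Big(x_0+\eta^2\sum_{i=1}^7x_i\Big)\Big(y_0+\eta^2\sum_{i=1}^7y_i\Big).$$
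Up to multiples of $\eta$,
$$z_0=p_0,\qquad z_i=\frac{p_i-p_0}{\eta},\qquad z_*=\frac{\eta\sum_{i=1}^7(p_i-p_0)-(p_*-p_0)}{\eta^3}. \tag{5}$$
Let $M$ be the $9\times9$ matrix of (5). Then $z^{\otimes m}$ is the coefficient of $\eta^0$ in $M^{\otimes m}p^{\otimes m}$. Each coordinate of $p^{\otimes m}$ is a product of two linear forms of degree at most $2m$ in $\eta$. It expands into at most $(2m+1)^2$ elementary products.

For a small $\theta>0$, declare these products shared when their coordinate has total level at most $(1-\theta)m$. A uniformly random symbol has mean level 1. By Hoeffding's inequality, the number of shared products is at most $(2m+1)^29^me^{-\theta^2m/2}$. By Fact 5.1, this is at most $(Pa^2)^\beta$ for some $\beta<1$ depending on $\theta$.

In (5), each output uses only its own product and products of lower level. Our outputs have total level $m$. Hence every unshared coordinate used by an output differs from it in fewer than $\theta m$ positions. These coordinates contribute at most $(2m+1)^2\sum_{j\le\theta m}\binom mj8^j$ elementary products, which is at most $2^{\delta m}$ when $\theta$ is small and $m$ is large. Their integer coefficients can be absorbed into the left forms. ∎

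### 5.2 Controlling α

*Proof of Theorem 1.2.* Choose $\delta>0$ so that $b/2^{\delta m}=a^{\alpha'}$ for a constant $\alpha'>\alpha$. Let $\beta$ come from Lemma 5.1, and let $\kappa\ge1$ come from Theorem 1.1 for this $\beta$. Put $L=\lfloor2^{\delta m}\rfloor$. Choose an integer constant $C$ such that $N_0=2^{Cm}$ is at least each of $L^{1/\beta}$, $LPab$ and $(Pa^2)^\kappa$. Define
$$N_j=a^jN_0,\qquad t_j=L\lfloor b/L\rfloor^j .$$

We claim that for each fixed $j$, a batch of $P$ independent $N_j\times t_j$ by $t_j\times N_j$ products costs $O(PN_j^2)$, with a constant independent of $m$. For $j=0$ this is Theorem 1.1.

For the step to $j+1$, note that $t_{j+1}\le b\,t_j/L$. View each left factor as an $a\times b$ array of blocks of size $N_j\times(t_j/L)$, and each right factor in the corresponding way. Apply Lemma 5.1 to the blocks. There are three costs.

1. *The linear forms.* There are $O(LPa^2)$ forms, each in $Pab$ blocks. They cost $O(Pa^2\cdot Pab\cdot N_jt_j)$. This is $O(Pa^2N_j^2)$, since $N_j/t_j\ge N_0/L\ge Pab$.
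2. *The products.* The sum of the $L$ private block products of an output is a single $N_j\times t_j$ by $t_j\times N_j$ product. Together with the shared products, we need at most $2Pa^2$ products of this size. They form $2a^2$ batches, which cost $O(Pa^2N_j^2)$ by induction.
3. *The combinations of shared products.* We apply a fixed integer matrix, with $Pa^2$ rows and at most $(Pa^2)^\beta$ columns, to $N_j^2$ vectors. Theorem 1.1, with its left factor fixed, gives a linear circuit of size $O(Pa^2N_j^2)$. We then add the results to the private sums.

Since $Pa^2N_j^2=PN_{j+1}^2$, the claim follows.

Put $N(m)=3^mN_j$. Since $\alpha'>\alpha$, we can fix $j$ so large that $t_j\ge N(m+18)^\alpha$ for all large $m$. Given $d$ and $n$, take the largest $m$ with $N(m)\le\min(d,n)$. Then $k\le t_j$.

Cover the $d\times n$ output by squares of side $N_j$. There are $O(dn/N_j^2)$ squares, and at least $9^m\ge P$ of them. Computing them in batches of $P$ costs $O(dn)$. If $\min(d,n)$ is bounded, then so is $k$, and we multiply directly. Fact 2.1 gives the other orientation. ∎

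## 6 Dense random projections

Our algorithms compute the product exactly. Every guarantee known for a dense random matrix therefore holds at linear cost in the ranges of the two theorems. We record two cases, neither of which requires flat inputs.

**Corollary 6.1.** *For every $0<\beta<1$ there is $c>0$ with the following property. Let $n^{-c}\le\varepsilon\le1/2$, and suppose that the Johnson–Lindenstrauss dimension $k=\Theta(\varepsilon^{-2}\log n)$ is at most $d^\beta$. Then a $k\times d$ Gaussian matrix can be applied to $n$ points of $\mathbb R^d$ in $O(nd)$ operations.*

*Proof.* Take $c=1/(4\kappa)$. Then $k^\kappa\le n$ for large $n$, and Theorem 1.1 applies. For bounded $n$, the dimension $k$ is bounded as well. ∎

A single long vector can serve as its own batch.

**Corollary 6.2.** *Fix $\alpha<1/7$. Let $0<\varepsilon,\delta\le1/2$, and suppose that $k=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil\le d^\alpha$, where $C$ is a large absolute constant. There is a random $k\times d$ matrix, applicable in $O(d)$ operations, that preserves the length of any fixed vector up to distortion $\varepsilon$ with probability at least $1-\delta$.*

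*Proof.* Pad the vector and arrange it as an $m\times m$ matrix $X$, with $m=\lceil\sqrt d\rceil$. Let $G_1$ and $G_2$ have independent $N(0,1/k)$ entries and sizes $k\times m$ and $k\times km$. Compute $G_1X$ by Theorem 1.2. Then apply $G_2$ to its $km$ entries directly, in $O(k^2m)=O(d)$ operations.

By the singular value decomposition, $\|G_1X\|_F^2/\|X\|_F^2$ is a convex combination of variables distributed as $\chi_k^2/k$. By Jensen's inequality, its moment generating function is at most that of $\chi^2_k/k$. The usual tail bound thus applies to both stages. ∎

## 7 Conclusion and open problems

The linear running time of the Lean Walsh transform extends to every matrix with $k\le d^\beta$ rows, once the matrix is applied to a large enough polynomial number of vectors. When the two long dimensions are equal, linear time holds for every inner exponent below $2/7$. The constants are very large, and we make no claim about numerical stability.

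Two questions remain. Cost $N^{2+o(1)}$ is known for inner exponents beyond $2/7$ [13, 14, 15], and we do not know whether it can always be improved to $O(N^2)$. By the argument of Section 5.2, it would suffice to prove Lemma 5.1 for products with a larger ratio $\log b/\log a$. We also leave open the question in [6] of a linear time isometry that flattens every vector. The projections of Section 6 do not use one.

## References

[1] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[2] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[3] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39, 2009.

[4] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.* 42, 2009.

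[5] V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069.

[6] E. Liberty, N. Ailon and A. Singer. Dense fast random projections and Lean Walsh transforms. *Discrete Comput. Geom.* 45, 2011.

[7] C. B. Freksen. An introduction to Johnson–Lindenstrauss transforms. arXiv:2103.00564.

[8] S. Bamberger and F. Krahmer. Optimal fast Johnson–Lindenstrauss embeddings for large data sets. *Sampl. Theory Signal Process. Data Anal.* 19, 2021.

[9] E. Liberty and S. W. Zucker. The Mailman algorithm: a note on matrix–vector multiplication. *Inform. Process. Lett.* 109, 2009.

[10] R. W. Brockett and D. Dobkin. On the number of multiplications required for matrix multiplication. *SIAM J. Comput.* 5, 1976.

[11] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11, 1982.

[12] R. Williams. Faster all-pairs shortest paths via circuit complexity. *SIAM J. Comput.* 47, 2018.

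[13] D. Coppersmith. Rectangular matrix multiplication revisited. *J. Complexity* 13, 1997.

[14] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.

[15] OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, 2026.

[16] Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975.

[17] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42, 1996.

[18] K.-H. Huang and J. A. Abraham. Algorithm-based fault tolerance for matrix operations. *IEEE Trans. Comput.* 33, 1984.

[19] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[20] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.

[21] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

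[22] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[23] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer, 1997.

[24] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[25] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[26] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci.* 32, 1946.
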